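\documentclass[reqno,a4paper]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\F}{\mathbb F}
\newcommand{\cP}{\mathcal P}
\newcommand{\cX}{\mathcal X}
\newcommand{\cC}{\mathcal C}
\newcommand{\cE}{\mathcal E}
\newcommand{\cR}{\mathcal R}
\newcommand{\bmu}{{\boldsymbol\mu}}
\newcommand{\bbeta}{{\boldsymbol\beta}}
\newcommand{\bxi}{{\boldsymbol\xi}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}
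\DeclareMathOperator{\err}{err}

\begin{document}

\title{Clustering with Wasserstein Barycenters: the Cube-Root Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study $k$-means clustering when both the data points and the centers are probability measures, compared in squared $2$-Wasserstein distance. From $n$ independent draws of an arbitrary population of measures on the unit ball of $\R^d$, we first construct $k$ centers with excess risk of order at most $(kd/n)^{1/3}$, up to logarithmic factors. No condition of regularity, separation or support size is needed, so the problem is free of the curse of dimensionality. We then prove that, for $n\ge k\ge2$ and $d\ge134$, every estimator has worst-case excess risk at least $c_d\,n^{-47/d}(k/n)^{1/3}$. Hence $1/3$ is the best exponent valid in all dimensions. This is in contrast with $k$-means in Hilbert spaces and with the estimation of a single Wasserstein barycenter, where the exponent $1/2$ is attained.
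\end{abstract}

\maketitle

\section*{Introduction}

Let $m_1,\dots,m_n$ be probability measures on $\R^d$, drawn independently from an unknown population $\Gamma$. They may stand for images, documents, or the data sets held by different users. Wasserstein $k$-means summarizes $\Gamma$ by a \emph{codebook} $\bmu=(\mu_1,\dots,\mu_k)$ of probability measures, chosen so as to make the risk
\begin{equation}\label{eq:intro-risk}
V_\Gamma(\bmu)=\int\min_{j\le k}W_2^2(\mu_j,m)\,\Gamma(dm)
\end{equation}
small. For $k=1$ the minimizers are the Wasserstein barycenters of \cite{AC}. For $k\ge2$ they are called $k$-barycenters, and we refer to \cite{LW,Ho,dBCMM,ZCY} for algorithms and applications. The basic question of learning theory about \eqref{eq:intro-risk} is how many observations are needed to come within $\eps$ of the optimal risk, whatever the population.

For bounded data in a Hilbert space the answer is classical. The minimax excess risk is of order $n^{-1/2}$, with no dependence on the dimension in the upper bound \cite{BLL,BDL,FMN}. In Wasserstein space, empirical $k$-barycenters are known to be consistent \cite{dBCMM,Jaffe}. However, the metric entropy of that space at scale $\eps$ grows like $\eps^{-d}$, up to a logarithm, so covering arguments only give exponents of order $1/d$. Better rates have been obtained for $k=1$. The works \cite{ALP,LPRS,CDM} treat the empirical barycenter under geometric or regularity conditions, and \cite{Dv} obtains excess risk of order $n^{-1/2}$ by stochastic mirror descent. The latter result rests on the convexity of \eqref{eq:intro-risk}, which is lost as soon as $k=2$. There are also sampling bounds for barycenters that grow polynomially with the number of atoms \cite{ISZ,Br}, but approximating a general measure takes a number of atoms exponential in $d$. To our knowledge, it was not known for any $k\ge2$ whether a sample size polynomial in $d$ and $1/\eps$ suffices, nor whether the rate $n^{-1/2}$ can be attained.

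The purpose of this work is to answer these two questions, the first positively and the second negatively. Writing $\cR(n,k,d)$ for the minimax excess risk over all populations of measures on the unit ball, we will prove that
\begin{equation}\label{eq:main}
c_d\,n^{-47/d}\Big(\frac kn\Big)^{1/3}\;\le\;\cR(n,k,d)\;\le\;C\Big(\frac{k\,d\,\log(2k)\log(2n)}{n}\Big)^{1/3}.
\end{equation}
The upper bound holds for all $n,k,d$, and the lower bound for $n\ge k\ge2$ and $d\ge134$. Thus $\widetilde O(kd/\eps^3)$ observations suffice. Moreover, already for $k=2$, no bound of the form $C_d\,\eps^{-a}$ with a fixed $a<3$ holds in all dimensions.

In Section \ref{sec:frame} we will set up the problem and relate its Bayes risk to the $k$-barycenters of a posterior law. Section \ref{sec:review} collects the standard tools we need.

In Section \ref{sec:upper} we will introduce our estimator and prove the upper bound, for every order $p\ge1$ and every compact ground space. The estimator runs one Gibbs posterior per cluster along each labelling of a subsample, and selects among the results on the remaining data. Enumerating the labellings of a subsample is a familiar device in clustering \cite{IKI}, but with a union bound it only yields the rate $n^{-1/4}$ here. The new point is that the loss functions of the \emph{nearly optimal} codebooks form a small class: those with excess risk at most $\gamma$ have $L^1(\Gamma)$-entropy $\widetilde O(kd/\gamma^2)$ at a scale of order $\gamma$. We prove this by splitting each loss into a linearized part and a non-negative remainder. A splitting of this kind was used in \cite{CLY} for convex risks, where one can linearize at a single minimizer.

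Section \ref{sec:lower} is devoted to the lower bound. We will build a population with exponentially many nearly optimal pairs of centers, and then break the ties by rare observations, each of which carries one bit. The construction uses the local decodability of Reed--Muller codes (see \cite{Yek}), the neighborliness of the moment curve \cite{Gale}, and an encoding of parities by paths in the spirit of \cite{VY}. Two algebraic lemmas are proved in the appendices.

\medskip
{\bf Notation:}
\begin{itemize}
\item $\cP(\cX)$ is the set of Borel probability measures on $\cX$, and $\cP_2(\R^d)$ the set of those on $\R^d$ with finite second moment. We write $W_p^p(\mu,m)$ for the minimum of $\E\dist(X,Y)^p$ over all couplings of $X\sim\mu$ and $Y\sim m$.
\item For a function $g$ on $\cP(\cX)$ we write $\Gamma g=\int g\,d\Gamma$ and $\|g\|_1=\Gamma|g|$.
\item $\langle\cdot,\cdot\rangle$ and $|\cdot|$ are the Euclidean product and norm. Functions and measures on a finite set are viewed as vectors.
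\item $C$ denotes a universal constant, and $c_d,C_d$ positive constants depending only on $d$. Their values may change from line to line.
\end{itemize}

\section{Clustering in Wasserstein space}\label{sec:frame}

\subsection{Codebooks and minimax risk}
Fix a ground space $\cX$ and an order $p\ge1$.

\begin{definition}
The loss of a codebook $\bmu=(\mu_1,\dots,\mu_k)$, its risk under $\Gamma\in\cP(\cP(\cX))$, and the optimal risk are
\[
\ell_\bmu(m):=\min_{j\le k}W_p^p(\mu_j,m),\qquad V_\Gamma(\bmu):=\Gamma\ell_\bmu,\qquad V_k^*(\Gamma):=\inf_{\bmu\in\cP(\cX)^k}V_\Gamma(\bmu).
\]
When $p=2$ and $\cX$ is the closed unit ball of $\R^d$, we set
\[
\cR(n,k,d):=\inf_{\hat\bmu}\ \sup_\Gamma\ \big\{\E V_\Gamma(\hat\bmu)-V_k^*(\Gamma)\big\},
\]
where $\hat\bmu$ ranges over all, possibly randomized, estimators based on $n$ independent observations with law $\Gamma$.
\end{definition}

Pushing a center forward by the projection onto a ball does not increase its distance to any measure supported in that ball. Hence allowing centers in $\cP_2(\R^d)$ changes neither $V_k^*$ nor $\cR$.

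\begin{example}
For $d=1$, quantile functions identify the Wasserstein space with a closed convex subset of $L^2(0,1)$. Thus $\cR(n,k,1)\le Ck/\sqrt n$ by \cite{BDL}.
\end{example}

\begin{example}
For $k=1$, mirror descent on a grid with $N$ points has excess risk of order $\sqrt{\log N/n}$, see \cite{Dv}. Taking a $1/n$-net of the ball as the grid gives $\cR(n,1,d)\le C\sqrt{d\log(2n)/n}$. By \eqref{eq:main}, adding a second center changes the exponent when $d$ is large.
\end{example}

\subsection{Bayes codebooks}
Under a Wasserstein loss, the Bayes estimator of a measure is a barycenter of its posterior law \cite{BFRT}. We will use the analogous fact for $k$ centers. It turns a minimax lower bound into a statement on the concavity of $\Gamma\mapsto V_k^*(\Gamma)$.

\begin{lemma}\label{lem:bayes}
Let $\Gamma$ be a random population taking finitely many values, let $D$ be the observed data, and put $\bar\Gamma:=\E[\Gamma\,|\,D]$. Every estimator $\hat\bmu$ based on $D$ satisfies
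\[
\E\big[V_\Gamma(\hat\bmu)-V_k^*(\Gamma)\big]\ \ge\ \E V_k^*(\bar\Gamma)-\E V_k^*(\Gamma).
\]
\end{lemma}

\begin{proof}
The risk is linear in $\Gamma$, and $\hat\bmu$ is independent of $\Gamma$ given $D$. Hence $\E[V_\Gamma(\hat\bmu)\,|\,D,\hat\bmu]=V_{\bar\Gamma}(\hat\bmu)\ge V_k^*(\bar\Gamma)$.
\end{proof}

\section{Potentials, Gibbs posteriors and deviations: a brief review}\label{sec:review}

In this section and the next one we work under the following condition.

\begin{assumption}\label{ass}
$\cX$ is a compact metric space of diameter at most $1$, $p\ge1$, and $S\subseteq\cX$ is a set of $N$ points such that every point of $\cX$ is within distance $r$ of $S$.
\end{assumption}

\begin{lemma}\label{lem:pot}
There is a Borel map $\cP(S)\times\cP(\cX)\ni(\beta,m)\mapsto\varphi_{\beta,m}\in[-1,1]^S$ such that
\begin{equation}\label{eq:pot}
\langle\varphi_{\beta,m},\beta\rangle=W_p^p(\beta,m),\qquad\langle\varphi_{\beta,m},\mu\rangle\le W_p^p(\mu,m)\quad\text{for all }\mu\in\cP(S).
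\end{equation}
\end{lemma}

\begin{proof}
By Kantorovich duality \cite[Theorem 5.10]{Vil}, there is a continuous $g$ on $\cX$ such that $f(u):=\min_y\{\dist(u,y)^p-g(y)\}$ satisfies $W_p^p(\beta,m)=\langle f,\beta\rangle+\int g\,dm$. By weak duality, $\varphi:=f+\int g\,dm$ satisfies \eqref{eq:pot}. Taking Dirac masses for $\mu$ gives $\varphi\le1$. Since the oscillation of $\varphi$ is at most $1$ and $\langle\varphi,\beta\rangle\ge0$, also $\varphi\ge-1$. Finally, the triples $(\beta,m,\varphi)$ with $\varphi\in[-1,1]^S$ satisfying \eqref{eq:pot} form a compact set, which therefore admits a Borel selection.
\end{proof}

Next we recall the regret bound for Gibbs posteriors, or exponential weights. It is \cite[Theorem 2.2]{CBL}, rescaled to losses in $[-1,1]$.

\begin{lemma}\label{lem:regret}
Let $\eta>0$ and $\varphi_1,\dots,\varphi_T\in[-1,1]^S$. Define $\beta^t\in\cP(S)$ by $\beta^t(u)\propto\exp(-\eta\sum_{i<t}\varphi_i(u))$. Then, for every $\mu\in\cP(S)$,
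\[
\sum_{t\le T}\langle\varphi_t,\beta^t-\mu\rangle\le\frac{\log N}\eta+\frac{\eta T}2 .
\]
\end{lemma}

We will also need three probabilistic estimates. First, if $\E e^{tY_l}\le e^{t^2a^2/2}$ for all $t\in\R$ and $l\le j$, then
\begin{equation}\label{eq:subg}
\E\max_{l\le j}Y_l\le a\sqrt{2\log j}.
\end{equation}
Second, the mean central limit theorem \cite{Gold} states that a sum of independent centered variables $X_i$ with total variance $1$ is within $W_1$-distance $\sum_i\E|X_i|^3$ of a standard Gaussian $G$. Hence, for a vector $\sigma$ of $s$ independent fair signs, $w\in[-1,1]^s$ and $1$-Lipschitz $h$,
\begin{equation}\label{eq:clt}
\big|\E h(\langle\sigma,w\rangle)-\E h(|w|G)\big|\le1.
\end{equation}
The third estimate is a form of Bernstein's inequality.

\begin{lemma}\label{lem:offset}
Let $\hat\Gamma$ be the empirical law of $n'$ independent draws from $\Gamma$, and let $\mathcal G$ be a finite set of measurable functions with values in $[-1,1]$. For $\lambda\in(0,1]$,
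\[
\E\max_{g\in\mathcal G}\big\{|(\hat\Gamma-\Gamma)g|-\lambda\|g\|_1\big\}\le\frac{\log(2|\mathcal G|)}{\lambda n'}.
\]
\end{lemma}

\begin{proof}
Since $e^t\le1+t+t^2$ for $|t|\le1$, and $g^2\le|g|$, we have $\Gamma e^{\pm\lambda g}\le\exp(\pm\lambda\Gamma g+\lambda^2\|g\|_1)$. So each of the $2|\mathcal G|$ variables $\exp\big(\lambda n'[\pm(\hat\Gamma-\Gamma)g-\lambda\|g\|_1]\big)$ has mean at most $1$. We bound their maximum by their sum and apply Jensen's inequality.
\end{proof}

\section{The Gibbs codebook and its rate of convergence}\label{sec:upper}

Throughout this section we put
\[
K:=k\log(2k)\log(2N),\qquad\eta_T:=\sqrt{\frac{2k\log(2N)}T},\qquad T(\gamma):=\Big\lceil\frac{2k\log(2N)}{\gamma^2}\Big\rceil,
\]
so that $\eta_{T(\gamma)}\le\gamma$. Given observations $m_1,\dots,m_T$ and labels $j_1,\dots,j_T\in\{1,\dots,k\}$, we define codebooks $\bbeta^t\in\cP(S)^k$ as follows. All components of $\bbeta^1$ are uniform on $S$. At time $t$, only the component $j_t$ is updated, by the rule
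\begin{equation}\label{eq:update}
\beta^{t+1}_{j_t}(u)\propto\beta^t_{j_t}(u)\,e^{-\eta_T\varphi_t(u)},\qquad\varphi_t:=\varphi_{\beta^t_{j_t},m_t}.
\end{equation}
Let $\cC_T$ be the set of all the codebooks $\bbeta^t$, $t\le T$, obtained from all choices of labels. Clearly $|\cC_T|\le Tk^T\le(2k)^T$.

\begin{definition}\label{def:est}
Let $\eps$ be the integer power of $2$ with $K/n\le\eps^3<8K/n$, and let $T:=T(\eps)$. The \emph{Gibbs codebook} $\hat\bmu$ is a minimizer over $\bbeta\in\cC_T$ of $\sum_{t=T+1}^n\ell_\bbeta(m_t)$, ties being broken in a fixed order. If $\eps>1$ or $T>n/2$, we let $\hat\bmu$ be any fixed codebook.
\end{definition}

\begin{theorem}\label{thm:upper}
Suppose Assumption \ref{ass} holds. For all $n,k\ge1$ and every $\Gamma\in\cP(\cP(\cX))$,
\[
\E V_\Gamma(\hat\bmu)-V_k^*(\Gamma)\le C\Big(\frac{k\log(2k)\log(2N)}n\Big)^{1/3}+pr .
\]
\end{theorem}

The unit ball of $\R^d$ has a $1/n$-net with at most $(3n)^d$ points. Rescaling the ball by $1/2$ and taking $p=2$, we deduce:

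\begin{corollary}
The upper bound in \eqref{eq:main} holds for all $n,k,d\ge1$.
\end{corollary}

\begin{remark}
For $p=1$, Theorem \ref{thm:upper} covers $k$-medians under the earth mover's distance. For histograms with $N$ bins one can take $S=\cX$ and $r=0$, so the required sample size is logarithmic in the number of bins.
\end{remark}

We prepare the proof with two results. Fix $\Gamma$, and for $\bmu\in\cP(S)^k$ let
\[
\cE(\bmu):=V_\Gamma(\bmu)-\min_{\cP(S)^k}V_\Gamma\in[0,1].
\]

\subsection{Linearization of nearly optimal codebooks}
For $\bbeta,\bmu\in\cP(S)^k$, define the loss of $\bmu$ linearized at $\bbeta$ by
\[
\Lambda_{\bbeta,\bmu}(m):=\min_{j\le k}\langle\varphi_{\beta_j,m},\mu_j\rangle.
\]
By \eqref{eq:pot} we have $\Lambda_{\bbeta,\bmu}\le\ell_\bmu$. The next lemma shows both that $\cC_T$ contains a good codebook, and that each good codebook is accurately linearized at some element of $\cC_T$.

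\begin{lemma}\label{lem:lin}
For every $T\ge1$ and every fixed $\bmu\in\cP(S)^k$,
\[
\E\min_{\bbeta\in\cC_T}\big\{\cE(\bbeta)+\|\ell_\bmu-\Lambda_{\bbeta,\bmu}\|_1\big\}\le\cE(\bmu)+\eta_T .
\]
\end{lemma}

\begin{proof}
Run \eqref{eq:update} with $j_t$ equal to the first index minimizing $j\mapsto\langle\varphi_{\beta_j^t,m_t},\mu_j\rangle$. Then $\bbeta^t\in\cC_T$, and $\bbeta^t$ depends only on $m_1,\dots,m_{t-1}$. By \eqref{eq:pot} and the choice of $j_t$,
\[
\ell_{\bbeta^t}(m_t)-\Lambda_{\bbeta^t,\bmu}(m_t)\le\langle\varphi_t,\beta^t_{j_t}-\mu_{j_t}\rangle .
\]
We apply Lemma \ref{lem:regret} to each $j$, along the times at which $j_t=j$. The right-hand sides then sum to at most $k\log N/\eta_T+\eta_TT/2\le\eta_TT$. As $m_t$ is independent of $\bbeta^t$, taking expectations gives
\[
\frac1T\sum_{t\le T}\E\big[V_\Gamma(\bbeta^t)-\Gamma\Lambda_{\bbeta^t,\bmu}\big]\le\eta_T .
\]
Since $\Lambda_{\bbeta^t,\bmu}\le\ell_\bmu$, the bracket equals $\cE(\bbeta^t)-\cE(\bmu)+\|\ell_\bmu-\Lambda_{\bbeta^t,\bmu}\|_1$. We conclude by bounding the minimum over $\cC_T$ by the average over $t$.
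\end{proof}

\begin{proposition}\label{prop:entropy}
For $\gamma\in(0,1]$, let $\mathcal F_\gamma:=\{\ell_\bmu:\bmu\in\cP(S)^k,\ \cE(\bmu)\le\gamma\}$. There is a set $\mathcal N_\gamma\subseteq\mathcal F_\gamma$ with $\log(2|\mathcal N_\gamma|)\le CK/\gamma^2$ such that every element of $\mathcal F_\gamma$ is within $L^1(\Gamma)$-distance $12\gamma$ of $\mathcal N_\gamma$.
\end{proposition}

\begin{proof}
We first discretize the linearized losses by Maurey's sampling argument \cite{Pis}. Let $h:=\lceil2\log(2k)/\gamma^2\rceil$, and let $\mathcal D$ be the set of codebooks whose components are averages of $h$ Dirac masses in $S$. Then $|\mathcal D|\le N^{kh}$. Given $\bbeta$ and $\bmu$, let $\tilde\mu_j$ be the empirical law of $h$ independent draws from $\mu_j$. By Hoeffding's lemma and \eqref{eq:subg}, for each $m$,
\[
\E|\Lambda_{\bbeta,\bmu}(m)-\Lambda_{\bbeta,\tilde\bmu}(m)|\le\E\max_{j\le k}|\langle\varphi_{\beta_j,m},\tilde\mu_j-\mu_j\rangle|\le\sqrt{2\log(2k)/h}\le\gamma .
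\]
Integrating in $m$, we find $\tilde\bmu\in\mathcal D$ with $\|\Lambda_{\bbeta,\bmu}-\Lambda_{\bbeta,\tilde\bmu}\|_1\le\gamma$.

Consider now the random family $\mathcal H:=\{\Lambda_{\bbeta,\tilde\bmu}:\bbeta\in\cC_{T(\gamma)},\ \tilde\bmu\in\mathcal D\}$. By Lemma \ref{lem:lin} and the previous step, each fixed $f\in\mathcal F_\gamma$ is at expected distance at most $3\gamma$ from $\mathcal H$. It is therefore within $6\gamma$ of $\mathcal H$ with probability at least $1/2$.

Suppose that $f_1,\dots,f_L\in\mathcal F_\gamma$ are at pairwise distances larger than $12\gamma$. For some realization of $\mathcal H$, at least $L/2$ of them are within $6\gamma$ of $\mathcal H$. No element of $\mathcal H$ is within $6\gamma$ of two of them. Hence $L\le2(2k)^{T(\gamma)}N^{kh}$, which gives $\log(2L)\le CK/\gamma^2$. We take for $\mathcal N_\gamma$ a maximal family of this kind.
\end{proof}

\subsection{Selection among the candidates}

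\begin{proof}[Proof of Theorem \ref{thm:upper}]
Moving the mass of each center to the nearest point of $S$ increases the risk by at most $pr$. It thus suffices to show that $\E\cE(\hat\bmu)\le C\eps$. If $\eps\le1$, then $T\le CK/\eps^2\le Cn\eps$. So in the two exceptional cases of Definition \ref{def:est}, $\eps$ exceeds a universal constant and the theorem is trivial. We exclude these cases.

Condition on $m_1,\dots,m_T$, so that $\cC_T$ is fixed. Let $\hat\Gamma$ be the empirical law of the remaining $n'\ge n/2$ observations. Write $\eps=2^{-L}$ and $\gamma_l:=2^l\eps$ for $0\le l\le L$.

For $l<L$ and $f\in\mathcal N_{\gamma_l}\subseteq\mathcal F_{\gamma_{l+1}}$, let $P_lf\in\mathcal N_{\gamma_{l+1}}$ be a nearest point to $f$. For $l=L$ let $P_Lf:=0$. In both cases $|f-P_lf|\le1$ and $\|f-P_lf\|_1\le24\gamma_l$. Lemma \ref{lem:offset} with $\lambda=2^{-3l/2}$, together with $K/n\le\eps^3$, shows that
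\[
Z_l:=\max_{f\in\mathcal N_{\gamma_l}}|(\hat\Gamma-\Gamma)(f-P_lf)|\quad\text{satisfies}\quad
\E Z_l\le24\cdot2^{-3l/2}\gamma_l+\frac{C\,2^{3l/2}K}{\gamma_l^2\,n}\le C2^{-l/2}\eps .
\]
By telescoping, $|(\hat\Gamma-\Gamma)f|\le\sum_lZ_l$ for every $f$ belonging to one of the nets $\mathcal N_{\gamma_l}$.

For $\bbeta\in\cC_T$, let $l$ be the smallest index with $\cE(\bbeta)\le\gamma_l$. Let $g_\bbeta$ be the difference between $\ell_\bbeta$ and a nearest point of $\mathcal N_{\gamma_l}$. Then $|g_\bbeta|\le1$ and $\|g_\bbeta\|_1\le12\gamma_l\le24\cE(\bbeta)+12\eps$. By Lemma \ref{lem:offset} with $\lambda=1/96$,
\[
U:=\max_{\bbeta\in\cC_T}\Big\{|(\hat\Gamma-\Gamma)g_\bbeta|-\frac{\|g_\bbeta\|_1}{96}\Big\}\quad\text{satisfies}\quad\E U\le\frac{CK}{\eps^2n}\le C\eps .
\]
Putting $Z:=U+\eps/8+\sum_lZ_l$, we have obtained $\E Z\le C\eps$ and
\[
|(\hat\Gamma-\Gamma)\ell_\bbeta|\le\tfrac14\cE(\bbeta)+Z\qquad\text{for all }\bbeta\in\cC_T .
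\]
Since $\hat\bmu$ minimizes $\hat\Gamma\ell_\bbeta$ over $\cC_T$, it follows that $\frac34\cE(\hat\bmu)\le\frac54\min_{\cC_T}\cE+2Z$. Finally, Lemma \ref{lem:lin} applied to a codebook with $\cE(\bmu)=0$ gives $\E\min_{\cC_T}\cE\le\eta_T\le\eps$. This concludes the proof.
\end{proof}

\section{Optimality of the cube-root rate}\label{sec:lower}

From now on $p=2$ and the ground space is Euclidean.

\begin{theorem}\label{thm:lower}
For every $d\ge134$ there is $c_d>0$ such that, for all $n\ge k\ge2$,
\[
\cR(n,k,d)\ge c_d\,n^{-47/d}\,(k/n)^{1/3}.
\]
\end{theorem}

\begin{remark}
Let us describe the proof informally for $k=2$, ignoring factors $s^{O(1/d)}$. We build a population whose barycenters form a cube $[-1,1]^s$. Using two opposite vertices as centers lowers the risk by about $s^{-1/2}$, and this forces every good pair to be close to such vertices. We then add observations of total probability about $s^{-1/2}$. Each of them reveals one among about $s$ hidden bits, and penalizes the vertices that disagree with that bit. Seeing most of the bits takes about $s^{3/2}$ observations, and until then the excess risk remains of order $s^{-1/2}$.
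\end{remark}

We fix the following parameters. Let $v:=\lfloor(d+2)/8\rfloor\ge17$, and let $q\ge2v$ be a power of $2$, to be chosen at the end. Put
\[
s:=q^v,\qquad R:=60\,q\sqrt v .
\]
Note that $\sqrt s>10^{6}$. The elements of $\F_q^v$ are called \emph{sites}, and they index the coordinates of $\R^s$. We write $\R^d=\R^{d-2}\times\R^2$. The measures built in the next two subsections will be supported in the ball $B(0,R)$, and we rescale only in the last step. The sites are placed in $\R^{d-2}$ according to the following lemma, proved in Appendix \ref{app:sites}.

\begin{lemma}\label{lem:sites}
There are vectors $e_x$ and $w_{x,x'}$ in $\R^{d-2}$, indexed by sites $x,x'$ (possibly equal) and of norm at most $R-3$, such that $|e_x-e_y|\ge20$ for $x\ne y$, and
\[
\langle w_{x,x'},e_x\rangle=\langle w_{x,x'},e_{x'}\rangle\ge\langle w_{x,x'},e_y\rangle+2q^{-2}\qquad\text{for all }y\notin\{x,x'\}.
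\]
\end{lemma}

\subsection{A population with many nearly optimal pairs}
We begin in the plane. Let $\xi$ be uniformly distributed on the four points
\[
\xi^1=(2,\tfrac12),\qquad\xi^2=(2,-\tfrac12),\qquad\xi^3=(\tfrac12,2),\qquad\xi^4=(-\tfrac12,2).
\]
The product $\sigma(\xi)$ of the two coordinates of $\xi$ is a fair sign. Put $\nu_\xi:=\frac12(\delta_\xi+\delta_{-\xi})$. For $c\in[-1,1]$, let $\pi_c$ be the law on $\{\pm1\}^2$ of two fair signs whose product has mean $c$, that is, $\pi_c(z)=(1+cz_1z_2)/4$. The next lemma shows that these are exactly the barycenters of the random measure $\nu_\xi$.

\begin{lemma}\label{lem:plane}
We have $W_2^2(\pi_c,\nu_\xi)=\frac94-\sigma(\xi)c$. Moreover, for every $\varrho\in\cP_2(\R^2)$ there is $c\in[-1,1]$ such that
\[
\E W_2^2(\varrho,\nu_\xi)\ge\tfrac94+\tfrac1{18}W_2^2(\varrho,\pi_c).
\]
\end{lemma}

\begin{proof}
For $z\in\{\pm1\}^2$ we have $|\langle z,\xi\rangle|=2+\sigma(\xi)z_1z_2/2$. The sign of $\langle z,\xi\rangle$ is $z_1$ for $\xi\in\{\xi^1,\xi^2\}$ and $z_2$ otherwise, so it is fair under $\pi_c$. Sending $z$ to the nearest atom of $\nu_\xi$ is therefore a coupling, necessarily optimal. Its cost is $2+\frac{17}4-4-\sigma(\xi)c$.

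Next, couple $Z\sim\varrho$ optimally with each $\epsilon_l\xi^l\sim\nu_{\xi^l}$, where $\epsilon_1,\dots,\epsilon_4$ are fair signs on a common probability space. With $Y:=\frac14\sum_l\epsilon_l\xi^l$,
\[
\tfrac14\sum_l|Z-\epsilon_l\xi^l|^2=\tfrac94+|Z-Y|^2+(2-|Y|^2).
\]
The vector $Y':=(\epsilon_1,\epsilon_3)$ has law $\pi_c$ for $c=\E\epsilon_1\epsilon_3$. If $\epsilon_1=\epsilon_2$ and $\epsilon_3=\epsilon_4$, then $Y=Y'$ and $|Y|^2=2$. Otherwise $|Y|\le5/4$, so that $2-|Y|^2\ge7/16$, while $|Y-Y'|^2\le(5/4+\sqrt2)^2\le17\cdot7/16$. In all cases
\[
|Z-Y|^2+(2-|Y|^2)\ge|Z-Y|^2+\tfrac1{17}|Y-Y'|^2\ge\tfrac1{18}|Z-Y'|^2,
\]
and we conclude by taking expectations.
\end{proof}

We now put an independent copy of this example at each site. Let $\bxi=(\xi_x)_x$ have independent coordinates distributed as $\xi$, and let $\sigma:=(\sigma(\xi_x))_x$. For $c\in[-1,1]^s$ define
\[
m_\bxi:=\frac1s\sum_x\delta_{e_x}\otimes\nu_{\xi_x},\qquad\mu_c:=\frac1s\sum_x\delta_{e_x}\otimes\pi_{c_x},
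\]
and let $\Gamma^\circ$ be the law of $m_\bxi$. Transporting site by site, we get
\begin{equation}\label{eq:sitewise}
W_2^2(\mu_c,m_\bxi)\le\frac94-\frac{\langle\sigma,c\rangle}s,\qquad W_2^2(\mu_c,\mu_{c'})\le\frac2s\sum_x|c_x-c'_x| .
\end{equation}
For the second bound, one passes from $\pi_c$ to $\pi_{c'}$ by flipping $z_2$ with probability $|c-c'|/2$. The next lemma compares an arbitrary center with one of the form $\mu_c$, with an error much smaller than $s^{-1/2}$.

\begin{lemma}\label{lem:round}
For every $\mu\in\cP_2(\R^d)$ there are $c\in[-1,1]^s$ and a function $Q(\bxi)\ge0$ with $\E Q\le900/s$ such that, for all $\bxi$,
\[
W_2^2(\mu,m_\bxi)\ge\frac94-\frac{\langle\sigma,c\rangle}s+\frac1{40}W_2^2(\mu,\mu_c)-Q(\bxi).
\]
\end{lemma}

\begin{proof}
Let $(U,Z)\sim\mu$. Couple it with a uniformly distributed site $X$ so as to minimize $\E|U-e_X|^2$. Let $\bar Z$ be the projection of $Z$ onto the centered disc of radius $5/2$, let $\tilde\mu$ be the law of $(e_X,\bar Z)$, and let $\varrho_x$ be the law of $\bar Z$ given $X=x$. None of these objects depends on $\bxi$.

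Given $\bxi$, glue to them an optimal coupling of $(U,Z)$ with $(e_{X'},Y)\sim m_\bxi$. As $X'$ is uniform, $A':=\E|U-e_{X'}|^2\ge\E|U-e_X|^2$. Consequently
\[
\Prob(X\ne X')\le\tfrac1{400}\E|e_X-e_{X'}|^2\le\tfrac1{100}A',\qquad W_2^2(\mu,\tilde\mu)\le A'+\E|Z-\bar Z|^2 .
\]
For each $x$, the events $\{X=x\ne X'\}$ and $\{X'=x\ne X\}$ have the same probability. We thus obtain a coupling of $\varrho_x$ and $\nu_{\xi_x}$ by keeping $(\bar Z,Y)$ on $\{X=X'=x\}$ and coupling the remaining masses arbitrarily. The disc has diameter $5$, so
\[
\frac1s\sum_xW_2^2(\varrho_x,\nu_{\xi_x})\le\E|\bar Z-Y|^2+\frac{A'}4 .
\]
Since $Y$ lies in the disc, $|Z-Y|^2\ge|Z-\bar Z|^2+|\bar Z-Y|^2$. Altogether,
\begin{equation}\label{eq:balance}
W_2^2(\mu,m_\bxi)=A'+\E|Z-Y|^2\ge\frac34W_2^2(\mu,\tilde\mu)+\frac1s\sum_xW_2^2(\varrho_x,\nu_{\xi_x}).
\end{equation}

Let $c_x$ be given by Lemma \ref{lem:plane} for $\varrho_x$, and put $g_x:=W_2^2(\varrho_x,\nu_{\xi_x})-W_2^2(\pi_{c_x},\nu_{\xi_x})$. These variables are independent, and $\E g_x\ge W_2^2(\varrho_x,\pi_{c_x})/18$. Also $|g_x|\le10\,W_2(\varrho_x,\pi_{c_x})$, because all three measures live in the disc. Hence $\E g_x^2\le1800\,\E g_x$. By \eqref{eq:balance},
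\[
W_2^2(\mu,m_\bxi)\ge\frac94-\frac{\langle\sigma,c\rangle}s+H,\qquad H:=\frac34W_2^2(\mu,\tilde\mu)+\frac1s\sum_xg_x .
\]
The mean $A:=\E H$ satisfies
\[
A\ge\tfrac34W_2^2(\mu,\tilde\mu)+\tfrac1{18}W_2^2(\tilde\mu,\mu_c)\ge\tfrac1{20}W_2^2(\mu,\mu_c),\qquad\operatorname{Var}H\le1800A/s .
\]
If $A=0$, then $H=0$ and we take $Q=0$. Otherwise we take $Q:=(H-A)^2/(2A)$. Then $\E Q\le900/s$, and $H\ge A/2-Q$ because $H-A/2+Q=H^2/(2A)$.
\end{proof}

We call the vertices $c\in\{\pm1\}^s$ \emph{words}. By \eqref{eq:sitewise}, every word satisfies
\begin{equation}\label{eq:V0}
V_{\Gamma^\circ}(\mu_c,\mu_{-c})\le V^\circ:=\frac94-\frac1s\,\E\Big|\sum_x\sigma_x\Big| .
\end{equation}
For a codebook $\bmu$ with $j\ge1$ centers, we put $\Delta(\bmu):=1$ if $j\ne2$, and otherwise
\[
\Delta(\bmu):=\min\Big\{1,\ \min_{c\in\{\pm1\}^s}\max\{W_2(\mu_1,\mu_c),W_2(\mu_2,\mu_{-c})\}\Big\}.
\]
We next show that, if each center has the price $\tau:=3/(4\sqrt s)$, then only codebooks with small $\Delta$ can compete with \eqref{eq:V0}.

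\begin{proposition}\label{prop:stab}
For every $j\ge1$ and $\bmu\in\cP_2(\R^d)^j$,
\[
V_{\Gamma^\circ}(\bmu)+\tau(j-2)\ge V^\circ+\frac{\Delta(\bmu)^2}{100\sqrt s}-\frac{2000}s .
\]
\end{proposition}

\begin{proof}
Let $c^l$ be given by Lemma \ref{lem:round} for $\mu_l$. Put $a_l:=\sqrt s\,W_2^2(\mu_l,\mu_{c^l})/40$ and $\kappa:=\E|G|=\sqrt{2/\pi}$. By \eqref{eq:clt}, $V^\circ\le\frac94-\kappa/\sqrt s+1/s$. Together with Lemma \ref{lem:round}, this gives
\begin{equation}\label{eq:gain}
V_{\Gamma^\circ}(\bmu)-V^\circ\ge\frac1{\sqrt s}\Big(\kappa-\E\max_{l\le j}\Big\{\frac{\langle\sigma,c^l\rangle}{\sqrt s}-a_l\Big\}\Big)-\frac{900j+1}s .
\end{equation}

Suppose first that $j\ne2$. By \eqref{eq:subg}, the expected maximum is at most $\sqrt{2\log j}$. Moreover
\[
\kappa-\sqrt{2\log j}+\tfrac34(j-2)\ge j/50 .
\]
Indeed, the left-hand side exceeds $0.04$ at $j=1$ and $0.06$ at $j=3$, and its derivative in $j$ exceeds $1/2$ for $j\ge3$. Hence
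\[
V_{\Gamma^\circ}(\bmu)-V^\circ+\tau(j-2)\ge j\Big(\frac1{50\sqrt s}-\frac{901}s\Big)\ge\frac1{100\sqrt s}.
\]

Now let $j=2$. Put $w:=(c^1-c^2)/2\in[-1,1]^s$ and $\omega:=|w|/\sqrt s\le1$. We subtract the centered variable $\langle\sigma,c^1+c^2\rangle/(2\sqrt s)$ from the maximum in \eqref{eq:gain}, and apply \eqref{eq:clt}. This yields
\[
V_{\Gamma^\circ}(\bmu)-V^\circ\ge\frac\zeta{\sqrt s}-\frac{1802}s,\qquad\zeta:=\kappa-\E\max\{\omega G-a_1,-\omega G-a_2\}.
\]
It remains to prove that $\zeta\ge\Delta(\bmu)^2/100$, and we may assume $\zeta<1/4$.

Dropping $a_1$ and $a_2$ shows that $\zeta\ge\kappa(1-\omega)\ge(1-\omega)/2$. The expectation in the definition of $\zeta$ is convex and even in $\omega$, so it is at most its value at $\omega=1$. The quantity $|G|-\max\{G-a_1,-G-a_2\}$ is non-negative. It is at least $\min\{a_1,1\}$ when $G\ge1/2$, and at least $\min\{a_2,1\}$ when $G\le-1/2$. As $\Prob(G\ge1/2)>1/4$, we get $\zeta\ge\frac14\min\{1,a_1+a_2\}$. Thus $a_l\le4\zeta$, and so $W_2^2(\mu_l,\mu_{c^l})\le\zeta$ for $l=1,2$.

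Let $c$ be a word with $c_xw_x=|w_x|$ for all $x$. Then $|c^1_x-c_x|+|c^2_x+c_x|=2(1-|w_x|)\le2(1-w_x^2)$, and \eqref{eq:sitewise} gives
\[
W_2^2(\mu_{c^1},\mu_c)+W_2^2(\mu_{c^2},\mu_{-c})\le4(1-\omega^2)\le16\zeta .
\]
By the triangle inequality $\Delta(\bmu)\le5\sqrt\zeta$, as desired.
\end{proof}

\subsection{Measures that test parities}
For $a\in\F_q^v\setminus\{0\}$, the lines $\{x+ta:t\in\F_q\}$ partition the sites into $s/q$ sets of size $q$. Given a word $c$ and a sign $b$, let $\err_{a,b}(c)$ be the fraction of these lines on which the product of the $c_x$ differs from $b$. Since $q$ is even,
\begin{equation}\label{eq:err}
\err_{a,b}(-c)=\err_{a,b}(c),\qquad\err_{a,1}(c)+\err_{a,-1}(c)=1 .
\end{equation}
These products can be prescribed freely in many directions at once. See Appendix \ref{app:code} for the proof.

\begin{lemma}\label{lem:code}
There is a set $I\subseteq\F_q^v\setminus\{0\}$ with $|I|\ge(q/v)^{v-1}$ such that, for every $\theta\in\{\pm1\}^I$, some word $c$ satisfies $\err_{a,\theta_a}(c)=0$ for all $a\in I$.
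\end{lemma}

The next lemma reads off $\err_{a,b}(c)$ from a single transport problem.

\begin{lemma}\label{lem:probe}
For every $a\in I$ and $b\in\{\pm1\}$ there are a probability measure $m^{a,b}$ on $B(0,R)$ and a number $\alpha_{a,b}\le4R^2$ such that, for every word $c$,
\[
W_2^2(\mu_c,m^{a,b})\ge\alpha_{a,b}+2q^{-3}\err_{a,b}(c),
\]
with equality if $\err_{a,b}(c)=0$.
\end{lemma}

\begin{proof}
Let $f_i:=(1,0)$ for even $i$ and $f_i:=(0,1)$ for odd $i$. Enumerate each line of direction $a$ as $x_1,\dots,x_q$, and put $x_0:=x_1$ and $x_{q+1}:=x_q$. To this line we attach the $2q$ atoms
\[
y_{i,\epsilon}:=(w_{x_i,x_{i+1}},\,\epsilon f_i),\qquad(i,\epsilon)\in\big(\{1,\dots,q-1\}\times\{\pm1\}\big)\cup\{(0,1),(q,-b)\}.
\]
Let $m^{a,b}$ give mass $1/(2s)$ to each atom of each line, counted with multiplicity.

For a word $c$, the measure $\mu_c$ gives mass $1/(2s)$ to each point $(e_x,z)$ with $z\in\{\pm1\}^2$ and $z_1z_2=c_x$. Call such a point \emph{adjacent} to $y=y_{i,\epsilon}$ if $x\in\{x_i,x_{i+1}\}$ and $\langle z,f_i\rangle=\epsilon$. Put $\psi(y):=\langle w_{x_i,x_{i+1}},e_{x_i}\rangle+1$. By Lemma \ref{lem:sites}, the gap $\psi(y)-\langle(e_x,z),y\rangle$ vanishes for adjacent pairs, and is at least $2q^{-2}$ for all other pairs. Every coupling $(X,Y)$ of $\mu_c$ and $m^{a,b}$ has cost
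\[
\E|X-Y|^2=\alpha_{a,b}+2\,\E[\psi(Y)-\langle X,Y\rangle],\qquad\alpha_{a,b}:=\E|X|^2+\E|Y|^2-2\,\E\psi(Y).
\]
The number $\alpha_{a,b}$ depends neither on the coupling nor on $c$, since $|z|^2=2$.

The point $(e_{x_i},z)$ is adjacent to $y_{i-1,\epsilon}$ and $y_{i,\epsilon'}$, when these atoms exist, and to no others. Here $\epsilon=\langle z,f_{i-1}\rangle$ and $\epsilon'=\epsilon c_{x_i}$. The adjacency graph of a line is therefore a union of two disjoint paths, which follow the signs $\epsilon_i=\epsilon_0c_{x_1}\cdots c_{x_i}$ for $\epsilon_0=1$ and for $\epsilon_0=-1$. Each path contains $q$ atoms of $\mu_c$, separated by $q-1$ atoms $y_{i,\epsilon_i}$ with $1\le i\le q-1$. The end atom $y_{0,1}$ belongs to the first path.

If $c_{x_1}\cdots c_{x_q}=b$, the other end atom $y_{q,-b}$ belongs to the second path, and both paths have perfect matchings. When this holds on every line, we get a coupling of cost $\alpha_{a,b}$. If instead $c_{x_1}\cdots c_{x_q}=-b$, the $q$ atoms of $\mu_c$ on the second path have only $q-1$ neighbors. Any coupling then moves at least $1/(2s)$ of their mass along non-adjacent pairs, at an additional cost of at least $2/(sq^2)$. There are $(s/q)\err_{a,b}(c)$ such lines, which proves the inequality. In particular $\alpha_{a,b}\le W_2^2(\mu_c,m^{a,b})\le4R^2$.
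\end{proof}

\subsection{The Bayes risk}
Let $\lambda:=(6400\,q^3R^2\sqrt s)^{-1}$. Since $\sqrt s\ge q^{17/2}$ and $R^2=3600vq^2$, there is $q_0(d)\ge2v$ such that
\begin{equation}\label{eq:q0}
2000/s\le\lambda/(8q^3)\qquad\text{for all }q\ge q_0(d).
\end{equation}
We assume $q\ge q_0(d)$ from now on. For $\theta\in[-1,1]^I$, put $\omega_{a,b}(\theta):=(1+b\theta_a)/(2|I|)$ and
\[
\Gamma_\theta:=(1-\lambda)\Gamma^\circ+\lambda\sum_{a,b}\omega_{a,b}(\theta)\,\delta_{m^{a,b}},\qquad
L(\theta):=(1-\lambda)V^\circ+\lambda\sum_{a,b}\omega_{a,b}(\theta)\,\alpha_{a,b}.
\]
Both are affine in $\theta$, and $L(\theta)\le4R^2$. Let $u(\theta)$ be the fraction of indices $a\in I$ with $\theta_a=0$, and let $\tau':=(1-\lambda)\tau$.

\begin{proposition}\label{prop:block}
\begin{itemize}
\item[a)] If $\theta\in\{\pm1\}^I$, some codebook with two centers has risk at most $L(\theta)$ under $\Gamma_\theta$.
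\item[b)] For every $\theta\in[-1,1]^I$ and every codebook $\bmu$ with $j\ge1$ centers supported in $B(0,R)$,
\[
V_{\Gamma_\theta}(\bmu)+\tau'(j-2)\ge L(\theta)+\lambda q^{-3}\big(u(\theta)-\tfrac14\big).
\]
\end{itemize}
\end{proposition}

\begin{proof}
For a), take $(\mu_c,\mu_{-c})$ with $c$ given by Lemma \ref{lem:code}, and use \eqref{eq:V0} and Lemma \ref{lem:probe}.

For b), write $\Delta=\Delta(\bmu)$ and
\[
J:=\sum_{a,b}\omega_{a,b}(\theta)\big(\ell_\bmu(m^{a,b})-\alpha_{a,b}\big)-q^{-3}u(\theta).
\]
By Proposition \ref{prop:stab}, \eqref{eq:q0} and $\lambda\le1/2$, it suffices to show that
\begin{equation}\label{eq:suff}
\frac{\Delta^2}{200\sqrt s}+\lambda J\ge-\frac\lambda{8q^3}.
\end{equation}
If $\Delta=1$, this follows from $J\ge-5R^2$ and the choice of $\lambda$. If $\Delta<1$, then $j=2$, and the two centers are within distance $\Delta$ of $\mu_c$ and $\mu_{-c}$ for some word $c$. All the measures involved live in $B(0,R)$. Hence Lemma \ref{lem:probe} and the first identity in \eqref{eq:err} give
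\[
\ell_\bmu(m^{a,b})\ge\alpha_{a,b}+2q^{-3}\err_{a,b}(c)-4R\Delta .
\]
By the second identity in \eqref{eq:err}, $\sum_{a,b}\omega_{a,b}(\theta)\err_{a,b}(c)\ge u(\theta)/2$. Thus $J\ge-4R\Delta$. Minimizing over $\Delta$, we see that the left-hand side of \eqref{eq:suff} is at least $-800\lambda^2R^2\sqrt s=-\lambda/(8q^3)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
We first pass from two centers to $k$. Let $B:=\lfloor k/2\rfloor$ and $B':=\lceil k/2\rceil\le2B$. On a grid of mesh $10R$, choose distinct points $t_1,\dots,t_{B'}$ of norm at most $C_dRk^{1/d}$. For $\Theta=(\theta^1,\dots,\theta^B)\in([-1,1]^I)^B$, let $\Gamma_\Theta$ be the uniform mixture of $B'$ \emph{blocks}. Block $i\le B$ is the population $\Gamma_{\theta^i}$ with all its measures translated by $t_i$. If $k$ is odd, block $B'$ consists of the single measure $\delta_{t_{B'}}$. Put $L(\Theta):=\frac1{B'}\sum_{i\le B}L(\theta^i)$. Using two centers in each block $i\le B$, and one in the last block if $k$ is odd, Proposition \ref{prop:block} a) gives
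\begin{equation}\label{eq:vertex}
V_k^*(\Gamma_\Theta)\le L(\Theta)\qquad\text{for }\Theta\in(\{\pm1\}^I)^B .
\end{equation}
We claim that, for all $\Theta$,
\begin{equation}\label{eq:interior}
V_k^*(\Gamma_\Theta)\ge L(\Theta)+\frac\lambda{q^3B'}\sum_{i\le B}\big(u(\theta^i)-\tfrac14\big).
\end{equation}

Take any codebook of $k$ centers in $\cP_2(\R^d)$, and let $V_i$ be its risk under block $i$. Assign a center $\mu$ to block $i$ if $W_2(\mu,\delta_{t_i})\le4R$. This happens for at most one $i$, so the numbers $j_i$ of assigned centers sum to at most $k$. A center not assigned to $i$ is at distance at least $3R$ from every measure of block $i$. Projecting an assigned center onto $B(t_i,R)$ does not increase its distance to these measures, and makes that distance at most $2R$. Thus, if $j_i\ge1$, then $V_i$ is at least the risk of the $j_i$ projected centers. For $i\le B$, Proposition \ref{prop:block} b) now gives
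\[
V_i+\tau'(j_i-2)\ge L(\theta^i)+\lambda q^{-3}\big(u(\theta^i)-\tfrac14\big).
\]
This also holds if $j_i=0$, since then $V_i\ge9R^2$. Likewise, for odd $k$, we have $V_{B'}+\tau'(j_{B'}-1)\ge0$. The terms in $\tau'$ add up to $\tau'(\sum_ij_i-k)\le0$, so averaging over the blocks proves \eqref{eq:interior}.

We now draw $\Theta$ uniformly from $(\{\pm1\}^I)^B$, and then $n$ observations from $\Gamma_\Theta$. With each observation we also reveal the mixture component that produced it, including the indices $(i,a,b)$ when it is a translate of $m^{a,b}$. This can only help the estimator. Let $\bar\Theta$ be the posterior mean of $\Theta$. The likelihood does not depend on $\theta^i_a$ unless the pair $(i,a)$ has been revealed, so $\bar\theta^i_a=0$ for all unrevealed pairs. A given pair is revealed with probability at most $n\lambda/(B'|I|)$. Hence $\E u(\bar\theta^i)\ge1/2$, provided that
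\begin{equation}\label{eq:n}
n\le B'|I|/(2\lambda).
\end{equation}
Since $\Gamma_\Theta$ and $L(\Theta)$ are affine in $\Theta$, the posterior mean population is $\Gamma_{\bar\Theta}$, and $\E L(\bar\Theta)=\E L(\Theta)$. By Lemma \ref{lem:bayes}, \eqref{eq:vertex} and \eqref{eq:interior}, every estimator has average excess risk at least
\[
\E V_k^*(\Gamma_{\bar\Theta})-\E V_k^*(\Gamma_\Theta)\ge\frac{\lambda B}{4q^3B'}\ge\frac\lambda{8q^3}.
\]

It remains to rescale and to choose $q$. All our measures live in a centered ball of radius $C_dRk^{1/d}$. Shrinking it to the unit ball, we obtain under \eqref{eq:n} that
\[
\cR(n,k,d)\ge\frac{c_d\,\lambda}{q^3R^2k^{2/d}}\ge c_d\,k^{-2/d}\,q^{-v/2-10}.
\]
By Lemma \ref{lem:code}, condition \eqref{eq:n} holds whenever $n\le c_d\,k\,q^{3v/2+4}$. Let $q$ be the smallest power of $2$ that satisfies this and is at least $q_0(d)$. As $n\ge k$, we have $q\le C_d(n/k)^{2/(3v+8)}$. Moreover $v\ge(d-5)/8$, so
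\[
\frac{v+20}{3v+8}=\frac13+\frac{52}{9v+24}\le\frac13+\frac{47}d .
\]
We conclude that $\cR(n,k,d)\ge c_d\,k^{-2/d}(k/n)^{1/3+47/d}\ge c_d\,n^{-47/d}(k/n)^{1/3}$.
\end{proof}

\subsubsection*{Conclusion}
We summarize what has been established and what remains open.
\begin{itemize}
\item For every $k\ge2$, the supremum of the exponents $a$ such that $\cR(n,k,d)=O(n^{-a})$ in every fixed dimension is exactly $1/3$. The dependence on $k$ in \eqref{eq:main} is also sharp, up to logarithms and the factor $n^{47/d}$.
\item In a given dimension $d\ge134$, our bounds only place the exponent between $1/3$ and $1/3+47/d$. They exclude the rate $n^{-1/2}$ for $d>282$. We have not optimized these constants, and we do not know the first dimension in which that rate fails.
\item The results are statistical. The Gibbs codebook enumerates exponentially many labellings, and we make no claim about efficient algorithms or about the empirical $k$-barycenter.
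\end{itemize}

\appendix

\section{Placement of the sites}\label{app:sites}

\begin{proof}[Proof of Lemma \ref{lem:sites}]
View a site $x$ as a polynomial of degree less than $v$ over $\F_q$, and evaluate it at $2v-1$ fixed distinct points. Identifying $\F_q$ with $\{0,1/q,\dots,(q-1)/q\}$ by any bijection, we obtain a vector $u(x)\in[0,1]^{2v-1}$. The vectors of two distinct sites agree in at most $v-1$ coordinates. Hence, if $y\notin\{x,x'\}$, some coordinate of $u(y)$ differs by at least $1/q$ from the corresponding coordinates of both $u(x)$ and $u(x')$. The polynomial
\[
P(u):=-\sum_{i\le2v-1}(u_i-u_i(x))^2\,(u_i-u_i(x'))^2
\]
therefore vanishes at $u(x)$ and $u(x')$, and is at most $-q^{-4}$ at $u(y)$.

Let $e_x:=20q\,\big(u_i(x)^l\big)_{i\le2v-1,\,1\le l\le4}$. Let $w_{x,x'}$ be $q$ times the vector of coefficients of the monomials $u_i^l$, $1\le l\le4$, in $P$. These vectors have $8v-4\le d-2$ coordinates, and we pad them with zeros. Then
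\[
\langle w_{x,x'},e_y\rangle=20q^2\big(P(u(y))-P(0)\big)
\]
for every site $y$, which gives the required equality and gap. The coordinates with $l=1$ show that $|e_x-e_y|\ge20$ for $x\ne y$. Finally, the coefficients in question are at most $6$ in absolute value. So all the vectors have norm at most $20q\sqrt{8v}\le R-3$.
\end{proof}

\section{Words with prescribed parities}\label{app:code}

\begin{proof}[Proof of Lemma \ref{lem:code}]
Take $H\subseteq\F_q$ with $|H|=\lceil q/v\rceil$, and let $I:=\{1\}\times H^{v-1}$. Given $\theta$, write $\theta_a=(-1)^{\vartheta_a}$ with $\vartheta_a\in\F_2\subseteq\F_q$. By Lagrange interpolation there is a polynomial in $v-1$ variables, of degree less than $|H|$ in each, which takes the value $\vartheta_{(1,a')}$ at every $a'\in H^{v-1}$. Its total degree is at most $(v-1)(|H|-1)\le q-1$. We multiply each of its monomials by the appropriate power of a new first variable. This gives a homogeneous polynomial $f$ of degree $q-1$ (possibly zero) with $f(a)=\vartheta_a$ for all $a\in I$.

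For a site $x$ and $a\in I$, the polynomial $t\mapsto f(x+ta)$ has degree at most $q-1$, and its coefficient of $t^{q-1}$ is $f(a)$. In $\F_q$, the sum $\sum_tt^l$ equals $0$ for $0\le l<q-1$, and equals $-1=1$ for $l=q-1$. Hence $\sum_tf(x+ta)=\vartheta_a$. Let $\chi:\F_q\to\F_2$ be an $\F_2$-linear map with $\chi(1)=1$, and put $c_x:=(-1)^{\chi(f(x))}$. The product of $c$ over any line of direction $a$ is then $(-1)^{\chi(\vartheta_a)}=\theta_a$.
\end{proof}

\end{document}
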